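\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\vol}{vol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A sublogarithmic iteration bound for solving almost all unconstrained nondifferentiable convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} The double smoothing technique of Bo\c t and Hendrich minimizes $f(x)+g(Ax)$, with $f$ and $g$ convex and nondifferentiable, in $O(\frac1\epsilon\ln\frac1\epsilon)$ proximal iterations. Under the same hypotheses we give a method which never needs more than $O(\frac1\epsilon)$ iterations and which, for all $f$, $g$, $A$ and almost every linear tilt of $f$ and translation of $g$, needs at most $(2+o(1))\ln\frac1\epsilon/\ln\ln\frac1\epsilon$ of them. For Gaussian tilts and translations no method has a better bound, not even by a constant factor. We also prove a sharp tail estimate for the sensitivity of monotone inclusions. It yields a nonasymptotic bound of order $\frac{\sqrt d}{\sigma}\ln\frac1\epsilon$ in dimension $d$ and at noise level $\sigma$, for a scheme that stores only a few vectors.

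\section{Introduction}\label{sec:intro}

We study the minimization of $f(x)+g(Ax)$ in finite dimensions, where $A$ is linear and the convex functions $f$ and $g$ are accessible through their proximal mappings. Extending work of Devolder, Glineur and Nesterov \cite{DGN}, Bo\c t and Hendrich \cite{BH} regularized the Fenchel dual of this problem twice and applied a fast gradient method to it. If $\dom f$ is bounded and a bound on a dual solution is known, their scheme reaches accuracy $O(\epsilon)$ in the dual value, the primal value and the feasibility after $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations.

The worst case is by now well understood. Primal-dual methods remove the logarithm \cite{CP,TFC}, and the order $\frac1\epsilon$ is optimal for first-order methods in high dimension \cite{OX}. In dimension $d$, cutting plane methods need $O(d\ln\frac d\epsilon)$ iterations (see \cite{NOR}, and \cite{AllDim} for the transition between the two regimes).

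Individual problems can be much easier. Splitting methods converge linearly under metric subregularity and related error bounds (see, for instance, \cite{Fercoq}). Monotone operators are differentiable almost everywhere by Mignot's theorem \cite{Mignot}, and Rockafellar \cite{Rock} proved generic linear convergence of the proximal point algorithm. These results do not estimate the modulus on which the rate depends. Estimates in the sense of the smoothed analysis of Spielman and Teng \cite{ST} are available for structured classes, such as linear programs \cite{DST} and matrix games \cite{AS}. Superlinear convergence of splitting schemes is known under additional differentiability assumptions \cite{TP}, and rates of the form $(C/k)^{k/2}$ are known for strongly convex functions with Lipschitz continuous Hessian \cite{RN}.

We show that for almost all data no such assumption is needed. Let $f$, $g$ and $A$ be arbitrary, add a linear term to $f$ and translate $g$. Whenever the resulting problem satisfies the hypotheses of \cite{BH}, our method solves it in $O(\frac1\epsilon)$ iterations. Outside a null set of perturbations it needs at most
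\[
(2+o(1))\,\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}
\]
iterations. This is asymptotically smaller than any bound given by linear convergence or by cutting planes, and the leading constant depends neither on the dimension nor on the data. For Gaussian perturbations we prove a matching lower bound, as well as a nonasymptotic upper bound which is logarithmic in $\frac1\epsilon$. To our knowledge these three results are new. The worst-case order $\frac1\epsilon$ is not, and we include it to show that nothing is lost on the exceptional set.

Several of our tools are borrowed. The basic scheme is the restarted Halpern version of the Chambolle--Pock iteration, which Lu and Yang \cite{LY} used for linear programming. It is accelerated by a chord method with periodically renewed Jacobian, in the manner of Shamanskii \cite{Sham}. The sensitivity estimate compares volumes in Minty's parametrization, as Alberti and Ambrosio \cite{AA} do, and controls the dependence on the dimension through the maximal ergodic theorem, following Stein and Str\"omberg \cite{SS}. The analysis of the chord steps is a martingale version of Dorronsoro's principle \cite{Dor} that a Lipschitz map is nearly affine at most scales.

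Section \ref{sec:prelim} fixes the setting and states the main theorem. In Section \ref{sec:system} we write the optimality conditions as a Lipschitz equation and estimate its sensitivity. The method is described and analyzed in Section \ref{sec:solve}, and Section \ref{sec:example} contains the example behind the lower bound.

\section{Preliminaries and problem formulation}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\vol$ for Lebesgue measure. The letter $C$ denotes absolute constants, which may change from line to line. For conjugates, subdifferentials, proximal mappings and monotone operators we follow \cite{BC}.

Let $f:\R^n\to\R\cup\{+\infty\}$ and $g:\R^m\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, let $A:\R^n\to\R^m$ be linear and put $d:=n+m$. We consider
\[
(P)\quad\inf_{x\in\R^n}\{f(x)+g(Ax)\},\qquad
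(D)\quad-\inf_{p\in\R^m}\theta(p),\quad\theta(p):=f^*(A^*p)+g^*(-p).
\]
Positive numbers $L$, $D$ and $R$ are given, with $\|A\|\le L$ and $\|x\|\le D$ on $\dom f$. The remaining hypothesis of \cite{BH} is
\begin{equation}\tag{H}\label{H}
A(\dom f)\cap\dom g\neq\emptyset\quad\text{and $(D)$ has an optimal solution $p^*$ with }\|p^*\|\le R.
\end{equation}
Boundedness of $\dom g$ is not needed. Since $f^*$ is finite everywhere, \eqref{H} implies that $(P)$ has an optimal solution and that the optimal values $v(P)$ and $v(D)$ agree (see \cite[Section 2]{BH}).

We call $(x,y,p)$ an \emph{$\epsilon$-solution} if
\begin{equation}\label{eq:sol}
-p\in\partial g(y),\qquad\dist(A^*p,\partial f(x))\le\frac\epsilon D,\qquad\|Ax-y\|\le\frac\epsilon R,\qquad\|p\|\le9R.
\end{equation}
Subsection \ref{sub:recover} shows that this implies the three estimates of \cite{BH}, up to absolute factors. Conversely, the output of double smoothing satisfies $A^*p-\rho x\in\partial f(x)$ and $-p-\mu y\in\partial g(y)$ with $\rho,\mu=O(\epsilon)$, so for small $\epsilon$ the triple $(x,y,p+\mu y)$ is an $O(\epsilon)$-solution. As in \cite{BH}, one \emph{iteration} comprises one proximal point of $f$, one of $g$ and a bounded number of products with $A$ and $A^*$. Accuracy is measured by
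\[
K:=\frac{2LDR}{\epsilon},\qquad\text{and we assume }K\ge16.
\]

For $\xi=(\xi',\xi'')\in\R^n\times\R^m$ let $(P_\xi)$ be the problem with the same operator $A$ and with
\[
f_\xi:=f-2LR\,\langle\xi',\cdot\rangle,\qquad g_\xi:=g(\,\cdot-2LD\,\xi'').
\]
Let $\mathcal H$ be the set of all $\xi$ for which $(P_\xi)$ satisfies \eqref{H}. Our method is applied to $f_\xi$, $g_\xi$ and $A$. It receives $\epsilon$, $L$, $D$ and $R$, and knows nothing about $\xi$ or its distribution. Probabilities refer to the method's own random choices and, when $\xi$ is random, also to $\xi$.

\begin{theorem}\label{thm:main}
There is a randomized method which, for all $f,g,A$ as above and every $\xi\in\mathcal H$, returns an $\epsilon$-solution of $(P_\xi)$. Its number $N$ of iterations has the following properties.
\begin{enumerate}
\item[(i)] One always has $N\le CK$.
\item[(ii)] Let $\xi\sim\mathcal N(0,\sigma^2I_d)$ with $0<\sigma\le1$. Then, for every $\delta\in(0,1)$,
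\[
\Prob\Big(\xi\in\mathcal H,\ N>\frac{C\sqrt d}{\sigma\delta}\ln K\Big)\le\delta,
\qquad\text{and}\qquad
\E\big[N\,\mathbf 1_{\xi\in\mathcal H}\big]\le\frac{C\sqrt d}{\sigma}\ln^2K.
\]
\item[(iii)] For Lebesgue almost every $\xi\in\mathcal H$ one has, with probability one,
\[
\limsup_{\epsilon\downarrow0}\ N\cdot\frac{\ln\ln K}{\ln K}\le2.
\]
Moreover, for $\xi$ as in {\rm(ii)} and fixed $d$, $\sigma$ and $\gamma>0$, the probability that $\xi\in\mathcal H$ and $N>(2+\gamma)\ln K/\ln\ln K$ tends to zero as $K\to\infty$, uniformly in $f$, $g$ and $A$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:lower} will show that, for $n\ge2$, no method satisfies the last assertion with $2-\gamma$ in place of $2+\gamma$.

Replacing $f$, $g$ and $A$ by $f(D\,\cdot)/(2LDR)$, $g(2LD\,\cdot)/(2LDR)$ and $A/(2L)$, we assume from now on that
\[
D=R=1,\qquad L=\tfrac12,\qquad\epsilon=1/K.
\]

\section{The optimality system and its sensitivity}\label{sec:system}

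\subsection{A Lipschitz equation}

Put $h(p):=g^*(-p)$ and
\[
T(x,p):=\big(\partial f(x)-A^*p\big)\times\big(\partial h(p)+Ax\big),\qquad
M:=\begin{pmatrix}I&A^*\\A&I\end{pmatrix}.
\]
The operator $T$ is maximal monotone, being the sum of a subdifferential and a skew linear map. The operator belonging to $(P_\xi)$ is $T-\xi$. For $\xi\in\mathcal H$, a primal solution and $p^*$ form a point $z^*$ with $\xi\in T(z^*)$ and $\|z^*\|\le\sqrt2$.

We have $\frac12I\preceq M\preceq\frac32I$ and write $\|w\|_M^2:=\langle w,Mw\rangle$. Define
\[
Z(w):=(M+T)^{-1}(Mw+\xi),\qquad F(w):=M(w-Z(w))\in T(Z(w))-\xi.
\]
For $w=(x_0,p_0)$ the point $Z(w)=(x,p)$ is given by
\[
x=\prox_{f_\xi}(x_0+A^*p_0),\qquad \bar p=p_0-A(2x-x_0),\qquad p=\bar p+\prox_{g_\xi}(-\bar p).
\]
This is the step of \cite{CP}, written as a resolvent as in \cite{HY}. Thus evaluating $Z$ and $F$ costs one iteration. Both $Z$ and $I-Z$ are nonexpansive for $\|\cdot\|_M$, so $F$ is $2$-Lipschitz. If $\Phi$ denotes the map $F$ for $\xi=0$, then
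\begin{equation}\label{eq:Phi}
F(w)=\Phi(w+M^{-1}\xi)-\xi,\qquad\text{and}\qquad\Phi(u^*)=\xi\ \text{ for }u^*:=z^*+M^{-1}\xi.
\end{equation}
All the problems $(P_\xi)$ therefore amount to inverting one fixed Lipschitz map.

The convex set $\Omega:=\{w:\|w-z^*\|_M\le5\}$ is invariant under $Z$. It contains the ball of radius $2$ about the origin and lies in the ball of radius $9$. If $w\in\Omega$ and $\|F(w)\|\le\epsilon$, write $Z(w)=(x,p)$ and $F(w)=(e',e'')$. The inclusion $F(w)\in T(Z(w))-\xi$ then shows that $(x,Ax-e'',p)$ is an $\epsilon$-solution of $(P_\xi)$. Hence it suffices to find such a point $w$.

\subsection{Gaussian smoothing of a monotone operator}

\begin{proposition}\label{prop:tail}
Let $S$ be a maximal monotone operator on $\R^d$ all of whose values lie in the ball of radius $r$ about the origin. Let $c_S(\xi)\in[0,+\infty]$ be the least constant such that
\[
\|z-\tilde z\|\le c_S(\xi)\|\xi-\tilde\xi\|\qquad\text{for all }\tilde\xi\in\R^d,\ z\in S(\xi),\ \tilde z\in S(\tilde\xi).
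\]
If $\xi\sim\mathcal N(0,\sigma^2I_d)$, then $\Prob(c_S(\xi)>t)\le Cr\sqrt d/(\sigma t)$ for all $t>0$.
\end{proposition}

\begin{proof}
By scaling we take $r=\sigma=1$. It suffices to prove $\Prob(c_S(\xi)>40/\lambda)\le42\lambda\sqrt d$ for $0<\lambda\le1/\sqrt d$. Having bounded range, $S$ has full domain. Let $\mathcal J:=(I+\lambda S)^{-1}$, let $\varphi_s$ be the density of $\mathcal N(0,s^2I_d)$ and put
\[
U_s(y):=\int_{\R^d}\varphi_s(\mathcal Jx-y)\,dx.
\]
We show that $U_s\ge1$ everywhere, that $U_s$ is close to $1$ on average, and that a large value of $c_S(\xi)$ forces $U_s\ge\frac32$ near $\xi$ at some scale $s$.

Every $x$ has the form $x=\mathcal Jx+\lambda z_x$ with $z_x\in S(\mathcal Jx)$. For $\tilde z\in S(\tilde\xi)$ put $e:=\lambda(z_x-\tilde z)$. Monotonicity gives $\langle\mathcal Jx-\tilde\xi,e\rangle\ge0$. Hence, for every $y$,
\begin{equation}\label{eq:key}
\|x-y-\lambda\tilde z\|^2\ge\|\mathcal Jx-y\|^2+2\langle\tilde\xi-y,e\rangle+\|e\|^2\ge\|\mathcal Jx-y\|^2-\|\tilde\xi-y\|^2.
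\end{equation}
The choice $\tilde\xi=y$ yields $U_s(y)\ge1$. Now let $z\in S(\xi)$ and $\tilde z\in S(\tilde\xi)$. Suppose that $\xi$ and $\tilde\xi$ lie within $s/4$ of $y$ and that $\lambda\|z-\tilde z\|\ge2s$. Applying \eqref{eq:key} to both pairs, we get
\begin{equation}\label{eq:two}
U_s(y)\ge e^{-1/32}\int\max\{\varphi_s(x-y-\lambda z),\varphi_s(x-y-\lambda\tilde z)\}\,dx\ge\frac32,
\end{equation}
because the integral is at least $2\,\Prob(\mathcal N(0,1)\le1)>1.68$.

Let $P_t$ be the Ornstein--Uhlenbeck semigroup, whose kernel at $\xi$ is $\varphi_{s(t)}(\cdot-e^{-t}\xi)$ with $s(t)^2=1-e^{-2t}$. For $t>0$ put $v_t(\xi):=U_{s(t)}(e^{-t}\xi)-1\ge0$. By Fubini's theorem, $v_{t+t'}=P_tv_{t'}$ and $\E v_t(\xi)=U_1(0)-1$. Since $\|\mathcal Jx\|^2\ge\|x\|^2-2\lambda\|x\|$,
\[
\E v_t(\xi)\le\E e^{\lambda\|\xi\|}-1\le\lambda\sqrt d\,\big(\E e^{\|\xi\|/\sqrt d}-1\big)\le4\lambda\sqrt d.
\]
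Here we used convexity in $\lambda$ and the Gaussian concentration bound $\E e^{\|\xi\|/\sqrt d}\le e^{3/2}$.

Suppose that $c_S(\xi)>40/\lambda$ and $\|\xi\|\le1/(10\lambda)$. There are $\tilde\xi$, $z\in S(\xi)$ and $\tilde z\in S(\tilde\xi)$ with
\[
40\|\xi-\tilde\xi\|<\Delta:=\lambda\|z-\tilde z\|\le2\lambda.
\]
For $t\in[\Delta^2/16,\Delta^2/8]$ we have $t\le\frac12$, hence $t\le s(t)^2\le2t$ and $\Delta/4\le s(t)\le\Delta/2$. The point $y=e^{-t}\xi$ satisfies $\|y-\xi\|\le t\|\xi\|\le\Delta/40$ and $\|y-\tilde\xi\|\le\Delta/20\le s(t)/4$. By \eqref{eq:two}, $v_t(\xi)\ge\frac12$ for all these $t$. Consequently
\begin{equation}\label{eq:max}
\sup_{a>0}\frac1a\int_0^aP_tv_{t'}(\xi)\,dt>\frac14\qquad\text{for all sufficiently small }t'>0.
\end{equation}
The Hopf--Dunford--Schwartz inequality \cite[Section VIII.7]{DS} states that
$\Prob(\sup_a\frac1a\int_0^aP_tv\,dt>\alpha)\le2\E v/\alpha$ for integrable $v\ge0$. By Fatou's lemma along $t'=1/k$, the event \eqref{eq:max} has probability at most $32\lambda\sqrt d$. Finally, $\Prob(\|\xi\|>1/(10\lambda))\le10\lambda\sqrt d$.
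\end{proof}

\begin{remark}
The estimate is sharp up to the absolute constant. For $S=\frac r{\sqrt d}\,\partial\|\cdot\|_1$, the inverse of the normal cone mapping of a cube, one has $c_S(\xi)\ge2r/(\sqrt d\min_i|\xi_i|)$. Thus $\Prob(c_S(\xi)>t)\ge C^{-1}\min\{1,r\sqrt d/(\sigma t)\}$.
\end{remark}

We may assume $\mathcal H\ne\emptyset$. Then $\dom T$ meets the interior of the ball of radius $9$, so the sum of $T$ and the normal cone mapping of this ball is maximal monotone. Let $S$ be its inverse and put $\kappa(\xi):=c_S(\xi)+2$. For $\xi\in\mathcal H$ and $w\in\Omega$ we have $z^*\in S(\xi)$, $Z(w)\in S(\xi+F(w))$ and $\|w-Z(w)\|\le2\|F(w)\|$. Therefore, if $\kappa(\xi)$ is finite,
\begin{equation}\label{eq:eb}
\|w-z^*\|\le\kappa(\xi)\|F(w)\|\qquad\forall w\in\Omega.
\end{equation}
For $\xi\sim\mathcal N(0,\sigma^2I_d)$ and $\sigma\le1$, Proposition \ref{prop:tail} gives
\begin{equation}\label{eq:tail}
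\Prob(\kappa(\xi)>t)\le\frac{C\sqrt d}{\sigma t}\qquad\forall t>0.
\end{equation}
In particular, $\kappa$ is finite almost everywhere.

\section{Solving the optimality system}\label{sec:solve}

\subsection{A restarted first-order scheme}

Starting from $w_0\in\Omega$, we use the scheme
\begin{equation}\label{eq:halpern}
\begin{aligned}
\text{For }k\ge0:\quad&\text{Set }w_{k+1}:=\tfrac1{k+2}\,w_0+\tfrac{k+1}{k+2}\,Z(w_k).\\
&\text{If }\|F(w_{k+1})\|\le\tfrac12\|F(w_0)\|,\text{ restart from }w_0:=w_{k+1}.
\end{aligned}
\end{equation}
All iterates stay in $\Omega$. For a nonexpansive map $Z$ on a Hilbert space with fixed point $z^*$, Lieder \cite{Lieder} proved that the iterates without restart satisfy, in the norm of that space,
\[
\|w_k-Z(w_k)\|_M\le\frac{2\|w_0-z^*\|_M}{k+1}.
\]
Thus $\|F(w_k)\|\le3\|w_0-z^*\|_M/(k+1)$, and a restart occurs after at most
\begin{equation}\label{eq:cycle}
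\frac{6\|w_0-z^*\|_M}{\|F(w_0)\|}\le\min\Big\{\frac{30}{\|F(w_0)\|},\,8\kappa(\xi)\Big\}
\end{equation}
iterations, where we used \eqref{eq:eb}. We have $\|F(0)\|\le3$, and every cycle at least halves the residual. Started at the origin, the scheme therefore reaches $\|F(w)\|\le1/K$ within
\begin{equation}\label{eq:NA}
1+\min\{60K,\ 8\kappa(\xi)\log_2(6K)\}
\end{equation}
iterations.

\subsection{A randomized chord scheme}

Let $\ell:=\lceil\ln K\rceil$ and let $\Lambda$ be an integer with
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\{\Lambda_0,d,\ln\ell\}\qquad\text{and}\qquad\ell\ge4\Lambda^{36},
\end{equation}
where $\Lambda_0$ is a sufficiently large absolute constant. Put
\[
q:=\Big\lfloor\frac{\sqrt\ell}{\Lambda^{18}}\Big\rfloor\ge2,\qquad s_j:=q^{-j},\qquad r_j:=\Lambda^{-9}s_j,\qquad W:=\Lambda^2,\qquad\nu:=\Big\lceil\frac{\ell}{W\ln q}\Big\rceil.
\]
Then $r_{\nu W}\le1/K$. Since $\ln q\le\Lambda$, we also have
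\begin{equation}\label{eq:levels}
\frac\ell\Lambda\le\frac\ell{\ln q}\le\nu W\le\Big(1+\frac1\Lambda\Big)\frac\ell{\ln q}.
\end{equation}

Draw $\omega,Y_0,Y_1,\dots$ independently and uniformly from $[0,1)^d$. The \emph{cubes of level $j$} are the sets $\omega+s_j(k+[0,1)^d)$ with $k\in\mathbb Z^d$. The \emph{sample point} of such a cube is $v=\omega+s_j(k+Y_j)$. Its \emph{companions} $v^1,\dots,v^d$ arise by adding $\frac12$ modulo $1$ to one coordinate of $Y_j$. Each of these $d+1$ points is uniformly distributed in the cube. The levels $iW,\dots,(i+1)W-1$ form \emph{block $i$}.

The chord scheme first runs \eqref{eq:halpern} from the origin until it finds $w$ with $\|F(w)\|\le r_0$. For $i=0,\dots,\nu-1$ it then proceeds as follows.
\begin{enumerate}
\item Set $w':=w$. Let $v$ be the sample point of the cube of level $iW$ containing $w'$. Compute the matrix $B$ with $B(v^k-v)=F(v^k)-F(v)$ for $k=1,\dots,d$. If $B$ is singular, go to Step 4.
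\item For each level $j$ of block $i$ in turn, let $v$ be the sample point of the cube of level $j$ containing $w'$, and set $w':=v-B^{-1}F(v)$.
\item If $\|w'\|\le2$ and $\|F(w')\|\le r_{(i+1)W}$, set $w:=w'$ and skip Step 4.
\item Run \eqref{eq:halpern} from $w$ until the residual is at most $r_{(i+1)W}$, and call the result $w$.
\end{enumerate}
At the start of block $i$ we always have $w\in\Omega$ and $\|F(w)\|\le r_{iW}$. In particular, the final point yields an $\epsilon$-solution. Steps 1--3 cost at most $W+d+1$ iterations. We shall show that Step 4 is rarely needed when $\xi$ belongs to
\[
E_\Lambda:=\{\xi\in\mathcal H:\ \|\xi\|\le\Lambda,\ \kappa(\xi)\le\Lambda\}.
\]

\subsection{Convergence on a regular block}

In view of \eqref{eq:Phi}, we translate all cubes and points by $M^{-1}\xi$ for the analysis. The translated grids are determined by $\omega':=\omega+M^{-1}\xi$ modulo $\mathbb Z^d$. The law of $(\omega',Y_0,Y_1,\dots)$ does not depend on $\xi$.

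Fix $u\in\R^d$. Let $Q_j$ be the translated cube of level $j$ containing $u$, and let $G_j$ be the mean over $Q_j$ of the Jacobian $\nabla\Phi$, which exists almost everywhere. Let $\Psi_j$ be $\Phi$ minus the affine map which has linear part $G_j$ and the same mean over $Q_j$ as $\Phi$. The map $\Psi_j$ is $4$-Lipschitz. Put
\[
\eta:=\Lambda^{-8},\qquad\tau:=q^{-1}\Lambda^{-12}.
\]
For block $i$, let $u'$ be the sample point of $Q_{(i+2)W}$, and let $e$ be a unit vector, chosen as a function of $Q_{iW}$, which minimizes $\|G_{iW}e\|$. We call the block \emph{regular at $u$} if the following hold for each of its levels $j$:
\begin{enumerate}
\item[(a)] the distance from $u'$ to the boundary of $Q_j$ exceeds $2\eta s_j$;
\item[(b)] $\|G_j-G_{iW}\|_F\le\tau$;
\item[(c)] $\|\Psi_j\|\le\tau s_j$ at $u'$ and at the sample point of $Q_j$, and, if $j=iW$, also at the $d$ companions and at $u'+\eta s_je$.
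\end{enumerate}
This notion does not involve $\xi$. We use $u'$ in place of $u$ so that it depends on $u$ only through $Q_{(i+2)W}$.

\begin{lemma}\label{lem:regular}
If $\xi\in E_\Lambda$ and block $i$ is regular at $u^*$, then Step 4 is skipped in this block.
\end{lemma}

\begin{proof}
For the levels $j$ of the block we have $\|u^*-u'\|\le\sqrt d\,q^{-W}s_j\le\tau s_j/4$, since $\Lambda_0$ is large. Hence the distance from $u^*$ to the boundary of $Q_j$ exceeds $\eta s_j$, and $\|\Psi_j(u^*)\|\le2\tau s_j$. With $s:=s_{iW}$ we also have $\|\Psi_{iW}(u^*+\eta se)\|\le2\tau s$. Applying \eqref{eq:eb} at $z^*+\eta se$ gives
\[
\eta s\le\Lambda\|\Phi(u^*+\eta se)-\Phi(u^*)\|\le\Lambda\big(\eta s\|G_{iW}e\|+4\tau s\big).
\]
So the least singular value of $G_{iW}$ is at least $\Lambda^{-1}-4\Lambda^{-4}$.

At the start of the block, $\|w'-z^*\|\le\Lambda r_{iW}=\eta s$ by \eqref{eq:eb}. Thus Step 1 selects the cube corresponding to $Q_{iW}$. By (c), every column of $B-G_{iW}$ has norm at most $4\tau$. Therefore $\|B-G_{iW}\|\le4\sqrt d\,\tau$ and $\|B^{-1}\|\le2\Lambda$.

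Suppose that $\|w'-z^*\|\le\eta s_j$ when level $j$ is reached. Then Step 2 selects the cube corresponding to $Q_j$, and (c) gives $\|F(v)-G_j(v-z^*)\|\le3\tau s_j$. By (b), the new point satisfies
\[
\|v-B^{-1}F(v)-z^*\|\le2\Lambda\big(\|B-G_j\|\sqrt d\,s_j+3\tau s_j\big)\le16\Lambda d\,\tau s_j\le16\Lambda^{-10}s_{j+1}\le\tfrac12r_{j+1}.
\]
This is less than $\eta s_{j+1}$, so the argument continues through the block. At its end, $\|w'-z^*\|\le\frac12r_{(i+1)W}$. As $F$ is $2$-Lipschitz and $\|z^*\|\le\sqrt2$, both tests of Step 3 are passed.
\end{proof}

\subsection{Counting the irregular blocks}

The Poincar\'e inequality bounds $\Psi_j$ by the oscillation of $\nabla\Phi$ over all finer scales, and these bounds need not be square summable in $j$. The next lemma discounts the very fine scales.

\begin{lemma}\label{lem:poincare}
Let a cube $Q$ of side $s$ be divided into congruent cubes of side $s'$, and let $\Pi$ denote averaging over these subcubes. If $\psi:Q\to\R$ is Lipschitz and has mean zero, then, in the norm of $L^2(Q)$,
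\[
\|\psi\|_2^2\le s^2\|\Pi\nabla\psi\|_2^2+s'^2\|\nabla\psi\|_2^2.
\]
\end{lemma}

\begin{proof}
Expansion in a cosine series gives a solution $\chi$ of the Neumann problem $-\Delta\chi=\psi$ with $\|\nabla\chi\|_2\le\frac s\pi\|\psi\|_2$ and $\|\nabla^2\chi\|_2=\|\psi\|_2$. The Poincar\'e inequality on the subcubes gives $\|\nabla\chi-\Pi\nabla\chi\|_2\le\frac{s'}\pi\|\psi\|_2$. Hence
\[
\|\psi\|_2^2=\langle\Pi\nabla\psi,\nabla\chi\rangle+\langle\nabla\psi,\nabla\chi-\Pi\nabla\chi\rangle
\le\tfrac1\pi\big(s\|\Pi\nabla\psi\|_2+s'\|\nabla\psi\|_2\big)\|\psi\|_2.
\]
The claim follows because $2<\pi^2$.
\end{proof}

\begin{lemma}\label{lem:count}
Fix $\omega'$, and let $u$ be uniform in a cube of level $0$ and independent of $(Y_j)$. With probability at least $1-2^{-\Lambda^2}$, at most $54\,\nu W\Lambda^{-5}$ of the blocks $0,\dots,\nu-1$ are irregular at $u$.
\end{lemma}

\begin{proof}
Let $\mathcal F_i$ be generated by $Q_{iW}$ and the $Y_j$ with $j<iW$. The indicator $X_i$ of irregularity of block $i$ is $\mathcal F_{i+3}$-measurable. The sequence $(G_j)$ is a martingale with $\|G_j\|_F^2\le4d$. Put
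\[
V_i:=\E\big[\|G_{(i+2)W}-G_{iW}\|_F^2\mid\mathcal F_i\big].
\]
By orthogonality of martingale increments, $\sum_{k\ge i}\E[V_k\mid\mathcal F_i]\le8d$.

Let $j$ belong to block $i$. Given $\mathcal F_i$ and $Q_j$, the point $u'$, the sample point of $Q_j$ and its companions are each uniform in $Q_j$. The law of $u'+\eta s_je$, restricted to the event (a), is dominated by the uniform law on $Q_j$. Apply Lemma \ref{lem:poincare} to the components of $\Psi_j$, with the subcubes of level $(i+2)W$. It shows that the mean of $\|\Psi_j\|^2/s_j^2$ over $Q_j$ has conditional expectation, given $\mathcal F_i$, at most
\[
V_i+4d\,q^{-2W}\le V_i+\eta\tau^2.
\]
Likewise $\E[\|G_j-G_{iW}\|_F^2\mid\mathcal F_i]\le V_i$. Conditions (b) and (c) comprise $3W+d+1\le4W$ inequalities, and (a) fails at a given level with probability at most $4d\eta$. By Chebyshev's inequality,
\[
\E[X_i\mid\mathcal F_i]\le4W(\tau^{-2}V_i+\eta)+4dW\eta\le4W\tau^{-2}V_i+8W\Lambda^{-7}.
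\]
Summing, and using $q^2\le\ell\Lambda^{-36}$ together with \eqref{eq:levels}, we obtain for every $i$
\[
\E\Big[\sum_{i\le k<\nu}X_k\Bigm|\mathcal F_i\Big]\le32\Lambda^{27}q^2+8\,\nu W\Lambda^{-7}\le\beta:=9\,\nu W\Lambda^{-7}.
\]
This bound persists when $i$ is a stopping time. If $i$ is the index of the $k$-th irregular block, then $i+3$ is a stopping time. By Markov's inequality, the conditional probability that at least $\lceil2\beta\rceil+3$ further irregular blocks follow is at most $\frac12$. Iterating gives
\[
\Prob\Big(\sum_kX_k\ge\Lambda^2(\lceil2\beta\rceil+3)\Big)\le2^{-\Lambda^2}.
\]
Finally, $\beta\ge1$, so $\lceil2\beta\rceil+3\le6\beta$.
\end{proof}

The point $u^*$ is not uniformly distributed, but the exponential tail is small enough to pay for the change of variables.

\begin{proposition}\label{prop:chord}
Assume \eqref{eq:Lambda} and let $N'(\xi)$ be the number of iterations of the chord scheme. Then
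\[
\int_{E_\Lambda}\Prob\Big(N'(\xi)>\Big(1+\frac C\Lambda\Big)\frac\ell{\ln q}\Big)\,d\xi\le2^{-\Lambda^2/2}.
\]
\end{proposition}

\begin{proof}
Given $\omega'$ and $(Y_j)$, let $\mathcal B$ be the set of all $u$ with $\|u\|\le3\Lambda$ at which more than $54\,\nu W\Lambda^{-5}$ blocks are irregular. It is covered by at most $(6\Lambda+2)^d$ cubes of level $0$. Since $\Phi$ is $2$-Lipschitz and $d\le\Lambda$, Lemma \ref{lem:count} gives
\[
\int_{\R^d}\Prob(\xi\in\Phi(\mathcal B))\,d\xi=\E\vol\Phi(\mathcal B)\le2^d(6\Lambda+2)^d\,2^{-\Lambda^2}\le2^{-\Lambda^2/2}.
\]
Here we used that the law of $\mathcal B$ does not depend on $\xi$.

Let $\xi\in E_\Lambda\setminus\Phi(\mathcal B)$. Then $\|u^*\|\le\sqrt2+2\Lambda\le3\Lambda$ and $\Phi(u^*)=\xi$, so at most $54\,\nu W\Lambda^{-5}$ blocks are irregular at $u^*$. By Lemma \ref{lem:regular}, Step 4 occurs only in these blocks. By \eqref{eq:cycle}, each occurrence costs at most $8\Lambda(W\log_2q+1)\le C\Lambda^4$ iterations, and the initialization costs at most $C\Lambda^4$ as well. Therefore
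\[
N'(\xi)\le\nu(W+d+1)+C\Lambda^4\big(1+54\,\nu W\Lambda^{-5}\big)\le\Big(1+\frac C\Lambda\Big)\nu W,
\]
and \eqref{eq:levels} completes the proof.
\end{proof}

\subsection{The overall number of iterations}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $\Lambda:=\lceil\max\{\Lambda_0,d,\ln\ell\}\rceil$. If \eqref{eq:Lambda} holds, run the chord scheme for at most $3\ell$ iterations. If it has not finished by then, or if \eqref{eq:Lambda} fails, run \eqref{eq:halpern} from the origin. By \eqref{eq:NA},
\[
N\le C\min\{K,\ \kappa(\xi)\ln K\}.
\]
This proves (i) and, with \eqref{eq:tail}, the first part of (ii). The second part follows from
\[
\E\min\{\kappa(\xi),K\}\le1+\int_1^K\Prob(\kappa(\xi)>t)\,dt\le\frac{C\sqrt d}\sigma\ln K.
\]

We turn to (iii). For fixed $d$ and large $\ell$, condition \eqref{eq:Lambda} holds and $\ln q=(\frac12-o(1))\ln\ell$. The bound in Proposition \ref{prop:chord} is then $(2+o(1))\ell/\ln\ell$, which is below the limit $3\ell$. The chord scheme depends on $\epsilon$ only through the integer $\ell$, and $\sum_\ell2^{-(\ln\ell)^2/2}<\infty$. By the Borel--Cantelli lemma and Fubini's theorem, for almost every $\xi$ there are almost surely only finitely many $\ell$ for which $\xi\in E_\Lambda$ and the bound is exceeded. Almost every $\xi\in\mathcal H$ has $\kappa(\xi)<\infty$ and hence lies in $E_\Lambda$ for all large $\ell$. This proves the first assertion.

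For Gaussian $\xi$, whose density is at most $\sigma^{-d}$, we obtain
\begin{equation}\label{eq:quant}
\Prob\Big(\xi\in\mathcal H,\ N'>\Big(1+\frac C\Lambda\Big)\frac\ell{\ln q}\Big)
\le\Prob(\|\xi\|>\Lambda)+\Prob(\kappa>\Lambda)+\sigma^{-d}2^{-\Lambda^2/2}\le\frac{C\sqrt d}{\sigma\Lambda}
\end{equation}
whenever \eqref{eq:Lambda} holds and $\Lambda\ge1/\sigma$. The right-hand side does not depend on $f$, $g$ or $A$ and tends to zero as $K\to\infty$.
\end{proof}

\begin{remark}
Parts (i) and (ii) already hold for the deterministic scheme \eqref{eq:halpern}, which stores a fixed number of vectors. The chord scheme also stores and factorizes a $d\times d$ matrix. Choosing $\Lambda=\lfloor\ell^{1/72}\rfloor$ instead, and combining \eqref{eq:quant} for $\ell\ge(Cd/(\sigma\delta))^{72}$ with (ii) for smaller $\ell$, one gets
\[
N\le\Big(\frac{Cd}{\sigma\delta}\Big)^{73}+\frac{C\ln K}{\ln\ln K}
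\]
on $\mathcal H$, outside an event of probability $\delta$. We have not optimized the exponent. The chord scheme serves to determine the complexity, and we make no claim about its practical efficiency.
\end{remark}

\subsection{How to recover the primal and dual estimates}\label{sub:recover}

In this subsection we return to the original scaling and omit the index $\xi$. Let $(x,y,p)$ satisfy \eqref{eq:sol}, and choose $e$ with $A^*p+e\in\partial f(x)$ and $\|e\|\le\epsilon/D$. As $f^*$ is $D$-Lipschitz, the equality case of the Fenchel--Young inequality gives
\[
\theta(p)+f(x)+g(y)\le D\|e\|+\langle e,x\rangle+\langle p,Ax-y\rangle\le11\epsilon.
\]
On the other hand, $\theta(p)\ge-v(D)$ and $f(x)+g(y)\ge v(D)+\langle p^*,Ax-y\rangle\ge v(D)-\epsilon$. Running the method with $\epsilon/12$ in place of $\epsilon$ therefore yields $x\in\dom f$, $y\in\dom g$ and $p$ with
\[
\theta(p)+v(D)\le\epsilon,\qquad|f(x)+g(y)-v(P)|\le\epsilon,\qquad\|Ax-y\|\le\frac\epsilon R.
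\]
These imply the corresponding estimates of \cite[Section 4]{BH}. The factor $12$ does not affect the constant $2$ in Theorem \ref{thm:main}.

\section{An example showing the optimality of the rate}\label{sec:example}

In this section a method may be randomized, may know $\xi$, $g$ and $A$, and may perform arbitrary computations. It learns about $f$ only through proximal points, with step sizes of its choice.

\begin{theorem}\label{thm:lower}
Let $n\ge2$, $m\ge1$, $0<\sigma\le\frac1{200}$ and $\gamma\in(0,2)$, and let $K$ be sufficiently large. For every method using at most $(2-\gamma)\ln K/\ln\ln K$ proximal points of $f_\xi$ there are $f$, $g$ and $A$ with the following property. For $\xi\sim\mathcal N(0,\sigma^2I_d)$, with probability at least $\frac12$ one has $\xi\in\mathcal H$ and the output is not an $\epsilon$-solution of $(P_\xi)$.
\end{theorem}

\begin{proof}
We take $n=2$ and $m=1$. Further coordinates of $x$ can be fixed at zero, and $g$ can be made independent of further coordinates of its argument. We construct a random $f$. By averaging, it suffices to treat deterministic methods, with estimates that are uniform in the method.

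\emph{The construction.} With $\ell=\lceil\ln K\rceil$, we now put
\[
a:=\frac1{\sqrt\ell\,\ln\ell},\qquad q:=\Big\lceil\frac{\ln\ell}a\Big\rceil,\qquad s_j:=q^{-j},\qquad
J:=\Big\lfloor\frac{\ln(K/10)}{\ln q}\Big\rfloor=(2-o(1))\frac{\ln K}{\ln\ln K}.
\]
The \emph{nodes of level $j$} are the points $is_j\in[-1,1]$ with $i\in\mathbb Z$. To each of them attach an independent coefficient $\alpha_{j,i}$, uniform in $[-1,1]$. On $[-1,1]$ define $\phi_0(t):=t$ and
\[
\phi_{j+1}(t):=\phi_j(t)+as_j\sum_{i\text{ active}}\alpha_{j,i}\,\big(1-|t/s_j-i|\big)_+,\qquad0\le j<J.
\]
A node of level $j$ is called \emph{active} if the slopes of $\phi_j$ on the adjacent intervals of level $j$ lie in $[\frac34,\frac54]$. A slope changes by at most $2a$ per level and stops changing once it has left $[\frac34,\frac54]$. Hence all slopes lie in $[\frac12,\frac32]$. Let $(\psi_j)$ be an independent copy of $(\phi_j)$ and set
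\[
f(x):=\int_0^{x^1}\phi_J+\int_0^{x^2}\psi_J+\delta_{[-1/2,1/2]^2}(x),\qquad Ax:=\frac{x^1+x^2}4,\qquad g:=\delta_{\{0\}},
\]
where $\delta_X$ denotes the indicator function of $X$.

We restrict attention to $\|\xi\|_\infty\le\frac1{40}$, an event of probability at least $0.88$. Let $x_j=(x_j^1,x_j^2)$ solve
\begin{equation}\label{eq:root}
x^1+x^2=4\xi_3,\qquad\phi_j(x^1)-\psi_j(x^2)=\xi_1-\xi_2.
\end{equation}
After eliminating $x^2$, the left-hand side of the second equation has slopes in $[1,3]$. We have $\|x_0\|_\infty\le\frac3{40}$ and
\begin{equation}\label{eq:move}
\|x_{j'}-x_j\|_\infty\le4as_j\le s_j/10\qquad\text{for }j'\ge j.
\end{equation}
For large $K$, the point $x_J$ solves $(P_\xi)$ with multiplier $p^*=4(\phi_J(x_J^1)-\xi_1)\in[-1,1]$. Thus $\xi\in\mathcal H$.

Every $\epsilon$-solution satisfies $\|x-x_J\|_\infty\le10\epsilon\le s_J$. Indeed, the inverse of $\partial f$ acts coordinatewise by nondecreasing $2$-Lipschitz maps. So $\bar x:=(\partial f_\xi)^{-1}(A^*p)$ satisfies $\|x-\bar x\|_\infty\le2\epsilon$. The two coordinates of $\bar x-x_J$ have a common sign, and their sum has modulus at most $8\epsilon$.

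\emph{The relevant nodes are active.} Let $j_*$ be the first $j<J$ at which the node of level $j$ nearest to $x_j^1$ is inactive for $\phi$, or the one nearest to $x_j^2$ is inactive for $\psi$. Put $j_*:=J$ if there is no such $j$. At a fixed point other than a node, the slopes of the $\phi_j$ form a martingale with increments bounded by $2a$. By Azuma's inequality and $J\le\ell$, a given slope lies outside $[\frac34,\frac54]$ with probability at most $2\exp(-(\ln\ell)^2/128)$. Take the union, over all levels, of the intervals with such a slope and of their neighbors. Its expected length is at most $12J\exp(-(\ln\ell)^2/128)=o(1)$.

If $j_*<J$, then by \eqref{eq:move} either $x_J^1$ lies in this union, or $x_J^2$ lies in the corresponding union for $\psi$. Given the coefficients, \eqref{eq:root} shows that on our event each coordinate of $x_J$ has density at most $C/\sigma$. Hence the probability that $\|\xi\|_\infty\le\frac1{40}$ and $j_*<J$ is $o(1)$.

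\emph{What a query reveals.} Fix $\xi$. The first coordinate $v^1$ of a proximal point $v$ depends only on the query and on $\phi_J$. It is characterized by a condition involving $\phi_J$ only through the value $\phi_J(v^1)$. This value is determined by the coefficients $\alpha_{j,i}$ with $|is_j-v^1|\le2s_j$. To see this, note that $\phi_{j+1}$ on the $\rho$-neighborhood of $v^1$ is determined by the coefficients of level $j$ within distance $\rho+s_j$ and by $\phi_j$ on the $(\rho+2s_j)$-neighborhood. Downward induction from $\rho=0$ keeps $\rho\le4s_{j+1}\le s_j$. The same holds for $v^2$ and $\psi$. We call all these coefficients \emph{local} to $v$.

We say that $v$ \emph{touches} level $j\le J$ if $|v^k-x_j^k|\le3s_j$ for $k=1$ or $k=2$. By \eqref{eq:move}, the same coordinate then touches all lower levels. Let $t_k$ be the number of levels touched by the first $k$ answers. After $k$ queries we reveal all coefficients of the levels below $t_k$ and all coefficients local to the answers. Changing the other coefficients affects neither the answers nor $t_k$, because $x_j$ depends only on the levels below $j$. Given the revealed data, the other coefficients are therefore still independent and uniform.

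\emph{A query gains about one level.} Condition on the revealed data and on all coefficients of $\phi$. This fixes the first coordinate $v^1$ of the next answer. Let $t_k\le j<J$, condition also on the coefficients of $\psi$ of levels below $j$, and suppose that $j<j_*$, which is now decided. The node of level $j$ nearest to $x_j^2$ is active. Its distance from the second coordinate of each earlier answer exceeds $2s_j$, so its coefficient $\alpha$ has not been revealed.

Fix the other coefficients of level $j$. By \eqref{eq:move}, the hat function of this node is at least $\frac25$ at $x_{j+1}^2$. If two values $\alpha$ and $\alpha'$ both lead to $|x_{j+1}^1-v^1|\le3s_{j+1}$, then \eqref{eq:root} and the slope bound give
\[
\tfrac25\,as_j|\alpha-\alpha'|\le3\cdot6s_{j+1}.
\]
Thus $v^1$ touches level $j+1$ with conditional probability at most $\vartheta:=23/(aq)\le23/\ln\ell$. We apply this at successive levels, and argue symmetrically for $v^2$. For $\Delta_k:=\min\{t_{k+1},j_*\}-\min\{t_k,j_*\}$ we obtain
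\[
\Prob(\Delta_k\ge1+i)\le2\vartheta^i\quad(i\ge1),\qquad\text{and so}\qquad\E(\Delta_k-1)_+\le\frac{2\vartheta}{1-\vartheta}.
\]

Let $N$ be the allowed number of queries, and regard the output $x$ as answer number $N+1$. The same estimate applies to it. If the output is an $\epsilon$-solution, it touches every level. If in addition $j_*=J$, then $\sum_{k=0}^N(\Delta_k-1)_+\ge J-N-1\ge\gamma J/4$ for large $K$. By Markov's inequality this has probability $O(\vartheta/\gamma)=o(1)$. Altogether, with probability at least $0.88-o(1)$, one has $\xi\in\mathcal H$ and the method fails.
\end{proof}

\section{Conclusions}

Under the hypotheses of \cite{BH}, the bound $O(\frac1\epsilon\ln\frac1\epsilon)$ can be replaced by $(2+o(1))\ln\frac1\epsilon/\ln\ln\frac1\epsilon$ for almost every tilt and translation of arbitrary data, while the order $\frac1\epsilon$ is kept for every instance. Under Gaussian perturbations this bound, including its constant, is optimal for the residual criterion \eqref{eq:sol}. We do not know the optimal constant when only objective values and feasibility are required. We also do not know whether a sublogarithmic bound can be reached while storing only a fixed number of vectors.

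\end{document}
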